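# On the Weights for Which the Jacobi Algorithm for Cooperative Distributed MPC Is a Contraction

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines which fixed weights make the Jacobi iteration of cooperative distributed model predictive control (DMPC) a contraction, for strictly convex quadratic costs and local polytopic constraints. The weights $w$ of $N_s$ subsystems define an effective number of subsystems $\nu(w)\le N_s$. We show that they give a contraction for every Hessian if and only if $\nu(w)\ge N_s-4$. If this condition fails, there is a Hessian for which the result of $p$ iterations depends on the state with a Lipschitz constant exponential in $p$, for suitable polytopes depending on $p$. With box constraints, a periodic state, one iteration per time step and an unshifted warm start, the scheme can even cycle forever although the optimizer never moves. The optimized weights of Groß and Stursberg give a contraction if there are at most six subsystems or if the coupling graph is four-colorable. Neither number can be increased.**

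## I. INTRODUCTION

In cooperative DMPC, several controllers minimize a common cost by exchanging their planned inputs. The time for this exchange is short, so the input applied to the plant is usually an unfinished iterate. It depends on the measured state and on the initial guess. Besides being nearly optimal, it should react moderately to changes of the state, and the influence of old initial guesses should fade.

In the Jacobi scheme of [1], [2], every subsystem optimizes its own inputs and the proposals are averaged with weights $w_i$. All iterates are feasible and the cost does not increase. Groß and Stursberg [3] give a linear rate for the cost and optimize their bound by weights that grow with the coupling strength of each subsystem. Rates for a related parallel method are given in [4]. These results compare one run with the optimum of one problem, as do the convergence assumptions used in time-distributed optimization [5]. They do not compare two runs with each other.

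Such a comparison is provided by contraction. Classical conditions for Jacobi iterations require a form of block diagonal dominance [6]. With equal weights, the scheme is a relaxed projected gradient method whose step may be very long. The composition rules of [7] cover it when the eigenvalues of the normalized Hessian are below four. The closest results concern firing-rate networks, which are continuous-time analogues of the scheme with scalar blocks. Centorrino et al. [8] prove contraction for symmetric coupling and equal time constants, and leave unequal ones to future work. Matrix inequalities certifying contraction of a given network with equal time constants are derived in [9], and stability of the equilibrium for unequal ones is studied in [10]. A bound of five players occurs in the stability theory of Cournot adjustment with unequal speeds [11], again for convergence to an equilibrium. We are not aware of a characterization of the weights that preserve contraction.

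This paper gives one. We first show that the inequality $\nu(w)\ge N_s-4$ implies contraction for every Hessian, however strong the coupling. We then show that any violation permits exponential sensitivity and spurious stable cycles for suitably constructed problems. Thus all weights are safe for at most five subsystems, whereas for many subsystems only nearly equal weights are safe for all Hessians. Finally, the results are applied to the weights of [3]. The sufficiency proof uses a sector inequality and a quadratic Lyapunov function, as in [9], [12]. Cycles built on roots of unity were used for the heavy-ball method in [13].

## II. PROBLEM FORMULATION

Consider $N_s\ge2$ subsystems in the setting of [3]. After the predicted states are eliminated, the problem at time $k$ is

$$\min_u\ V(u)=\tfrac12u^THu+b^Tu,\qquad u^i\in U^i,\quad i=1,\dots,N_s. \tag{1}$$

Here $u^i$ is the input sequence of subsystem $i$, $H=H^T\succ0$, and $b$ is linear in the state $x_k$. The $U^i$ are nonempty polytopes, which may depend on $x_k$. The block sizes are arbitrary. The Appendix embeds all examples of this paper in DMPC problems with decoupled dynamics.

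We write $|\cdot|$ for the Euclidean norm, $\|u\|_S^2=u^TSu$, and $\mathbf 1$ for a vector of ones. Inequalities between vectors hold entrywise. The matrix $E_i$ sets all blocks except the $i$-th to zero. The *coupling constants* are

$$c_i=\max_{u\ne0}\ \|E_iu\|_H^2/\|u\|_H^2 .$$

They are the smallest admissible constants $c^i_\lambda$ in [3, Proposition 1]. The *coupling graph* joins $i\neq l$ if the block $H^{il}$ is nonzero.

### A. Distributed MPC Scheme

Let $\rho^i(u)$ minimize $V$ over $U^i$ while the other blocks of $u$ are held fixed. For weights $w_i>0$ with $\sum_iw_i=1$, one iteration is

$$T(u)=u+W(\rho(u)-u),\qquad W=\operatorname{blkdiag}(w_iI). \tag{2}$$

The iteration commutes with linear changes of coordinates within each block. Except in Theorem 2 and Section VI, we therefore assume $H^{ii}=I$. With the Euclidean projection $\Pi$, this gives

$$\rho^i(u)=\Pi_{U^i}\big((u-Hu-b)^i\big). \tag{3}$$

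Given data $b_k$ and $U_k^i$ for each time step, let $T_k$ be the corresponding map (2). A *response* of the warm-started scheme with $p$ iterations per step is a solution of

$$u(k+1)=T_k^{\,p}(u(k)). \tag{4}$$

The warm start in (4) is the previous iterate without a shift. Shifts are addressed in Corollary 1.

We call $w$ *contractive for $H$* if there are a norm and a number $\theta<1$, depending only on $H$ and $w$, such that $\|T(u)-T(u')\|\le\theta\|u-u'\|$ for all $u,u',b$ and all polytopes.

### B. Effective Number of Subsystems

Let $m_i=4-2w_i$ and define

$$\nu=\nu(w)=\frac{\sum_iw_i/m_i}{\sum_iw_i^2/m_i}. \tag{5}$$

Since $1/\nu$ is a weighted mean of the $w_i$, we have $\nu\ge1/\max_iw_i>1$. If the total weight concentrates equally on $k$ subsystems, then $\nu\to k$. The following identities hold:

$$\sum_i\frac{w_i(1-\nu w_i)}{m_i}=0,\qquad \sigma:=\sum_i\frac{2\nu w_i^2}{m_i}=\sum_i\frac{w_i}{2-w_i}<1, \tag{6}$$

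$$\gamma:=\sum_i\frac{(1-\nu w_i)^2}{m_i}=\sum_i\frac{1-\nu w_i}{m_i}=\frac{N_s-\nu}{4}. \tag{7}$$

Indeed, (6) follows from (5). For (7), use the first identity in (6) and $4/m_i=1+2w_i/m_i$. In particular, $\nu\le N_s$, with equality exactly for equal weights.

## III. CONTRACTION

We begin with a test for a given Hessian. For $t\ge0$, let $S_t=W^{-1}+tH$ and

$$\Lambda_t=4I-2W-2tWHW-(I-tW)H(I-tW).$$

**Proposition 1** *If $\Lambda_t\succ0$, then $w$ is contractive for $H$ in the norm $\|\cdot\|_{S_t}$.*

*Proof:* Put $e=u-u'$, $v=\rho(u)-\rho(u')$ and $d=v-e$. Then $e^+:=T(u)-T(u')=e+Wd$. Projections are firmly nonexpansive, so (3) gives $\langle v^i,v^i-(e-He)^i\rangle\le0$. Summing over $i$ yields

$$\|e\|_H^2+e^Td+d^THe+|d|^2\le0 .$$

We use this to eliminate $e^Td$ from

$$\|e^+\|_{S_t}^2-\|e\|_{S_t}^2=2e^Td+d^TWd+2t\,e^THWd+t\|Wd\|_H^2 .$$

With $q=(I-tW)d$, the result is

$$\|e^+\|_{S_t}^2-\|e\|_{S_t}^2\le-2\|e+q/2\|_H^2-\tfrac12d^T\Lambda_td. \tag{8}$$

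The right-hand side is a negative definite form in $(e,d)$ that depends only on $H$, $w$ and $t$. It is therefore at most $-\delta\|e\|_{S_t}^2$ for some $\delta>0$. ∎

The choice $t=\nu$ makes the test independent of the Hessian.

**Theorem 1** *If $\nu(w)\ge N_s-4$, then $w$ is contractive for every $H$, in the norm $\|\cdot\|_{S_\nu}$. If the inequality is strict, one can take*

$$\theta^2=1-\frac{\nu-N_s+4}{2\left(\nu+\sum_ic_i/w_i\right)}. \tag{9}$$

*Proof:* By (7), the assumption means $\gamma\le1$. For any $d$, let $q=(I-\nu W)d$ and $y_i=H^{1/2}E_id$. Then

$$|y_i|=|d^i|,\qquad \Big|\sum_iw_iy_i\Big|=\|Wd\|_H,\qquad \Big|\sum_i(1-\nu w_i)y_i\Big|=\|q\|_H .$$

By (6) and (7), the two vectors in $\mathbb R^{N_s}$ with entries $\sqrt{2\nu}\,w_i/\sqrt{m_i}$ and $(1-\nu w_i)/\sqrt{m_i}$ are orthogonal. Their squared lengths are $\sigma$ and $\gamma$. Apply Bessel's inequality to each Cartesian coordinate of the family $(\sqrt{m_i}\,y_i)_i$ and sum over the coordinates:

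$$\frac{2\nu}{\sigma}\|Wd\|_H^2+\frac1\gamma\|q\|_H^2\le\sum_im_i|d^i|^2 .$$

If $\gamma=0$, then $q=0$ and all terms containing $q$ are omitted. It follows that

$$d^T\Lambda_\nu d\ge2\nu\Big(\frac1\sigma-1\Big)\|Wd\|_H^2+\Big(\frac1\gamma-1\Big)\|q\|_H^2. \tag{10}$$

Since $\sigma<1$ and $\gamma\le1$, we obtain $\Lambda_\nu\succ0$, and Proposition 1 applies.

For the rate, (10) bounds the right-hand side of (8) by

$$-2\|e\|_H^2-2e^THq-\frac{\|q\|_H^2}{2\gamma}\le-2(1-\gamma)\|e\|_H^2 .$$

The definition of $c_i$ gives $\|e\|_{S_\nu}^2\le(\nu+\sum_ic_i/w_i)\|e\|_H^2$, which proves (9). ∎

**Corollary 1** *Let $w$ be contractive for $H$. There is a constant $\ell$, depending only on $H$ and $w$, such that for all polytopes and all $p$,*

$$\|T_b^{\,p}(u)-T_{b'}^{\,p}(u')\|\le\theta^p\|u-u'\|+\ell\,|b-b'|,$$

*where the subscript denotes the linear term. Any two responses (4) to the same data approach each other exponentially, and periodic data have exactly one periodic response. If the warm start first passes through a map with Lipschitz constant $\ell_0$, such as a shift, responses still approach each other whenever $\ell_0\theta^p<1$.*

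*Proof:* By (3), $|T_b(u)-T_{b'}(u)|\le|b-b'|$. Summing a geometric series gives the estimate. The other claims follow by composing contractions and applying Banach's fixed point theorem. ∎

## IV. LOSS OF CONTRACTION

### A. Cycles

Let $C\in\mathbb R^{N_s\times N_s}$ be a correlation matrix, i.e. positive semidefinite with unit diagonal. A *cycle* for $(w,C)$ consists of $K$-periodic sequences $e^i_j,v^i_j\in\mathbb R^n$, $K\ge2$, such that for all $i$ and $j$

$$e^i_{j+1}=(1-w_i)e^i_j+w_iv^i_j, \tag{11}$$

$$\Big\langle v^i_j,\ v^i_j+\sum_{l\ne i}C_{il}\,e^l_j\Big\rangle<0. \tag{12}$$

Thus a cycle is a periodic difference between two runs that satisfies the projection inequality used in Proposition 1 strictly, for every subsystem. By (12), $v_j^i\neq0$, $e_j\ne0$, and every row of $C$ has a nonzero off-diagonal entry.

In the next proposition, $W=\operatorname{diag}(w_i)$.

**Proposition 2** *Suppose that every diagonal matrix that maps the range of $C$ into itself is a multiple of $I$. If some $d\in\mathbb R^{N_s}$ satisfies*

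$$CWd=0,\qquad d^TCd>\sum_im_id_i^2, \tag{13}$$

*then there is a cycle for $(w,C)$. In particular, a cycle exists if $\nu(w)<N_s-4$.*

*Proof:* We first construct a rotation that satisfies (12) after summation over $i$. For $\tau>0$, put $\zeta=-\frac12+\mathrm i\tau$ and $\omega=1+1/\zeta$, so that $|\omega|=1$. Define

$$\hat d=d-\frac{W^{-1}d}{2\zeta},\qquad \hat e=\zeta W\hat d=\zeta Wd-\frac d2,\qquad \hat v=\hat e+\hat d .$$

Then $\omega\hat e=(I-W)\hat e+W\hat v$ and $C\hat e=-Cd/2$. Let

$$g_i=\operatorname{Re}\Big[\overline{\hat v_i}\Big(\hat v_i+\sum_{l\ne i}C_{il}\hat e_l\Big)\Big]=\operatorname{Re}\Big[\overline{(\hat e_i+\hat d_i)}\,\big(\hat d_i+(C\hat e)_i\big)\Big].$$

Using $\operatorname{Re}\zeta=-\frac12$, we find

$$\sum_ig_i=\frac14\sum_im_i|\hat d_i|^2+\frac14d^TCd-\frac12\operatorname{Re}(\hat d^{\,*}Cd).$$

As $\tau\to\infty$, this tends to $\frac14(\sum_im_id_i^2-d^TCd)<0$. Meanwhile, $\omega$ moves along the unit circle towards $1$. We can therefore fix $\tau$ such that $\sum_ig_i<0$ and $\omega$ is a root of unity of some order $K\ge2$.

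Next, a constant component distributes the negative sum among the subsystems. We claim that some $X\succeq0$ satisfies $g_i+(CX)_{ii}<0$ for all $i$. Otherwise, separation from the open negative orthant gives a nonzero diagonal matrix $L\succeq0$ with

$$\sum_iL_{ii}g_i+\operatorname{tr}(LCX)\ge0\qquad\text{for all }X\succeq0 .$$

Hence $\sum_iL_{ii}g_i\ge0$ and $LC+CL\succeq0$. For $y\in\ker C$ we have $y^T(LC+CL)y=0$, and therefore $CLy=(LC+CL)y=0$. So $L$ preserves the kernel of $C$ and, being symmetric, also its range. By assumption, $L$ is a positive multiple of $I$. This contradicts $\sum_ig_i<0$.

Write $X_{il}=\langle f_i,f_l\rangle$ with $f_i\in\mathbb R^{N_s}$, and identify $\mathbb C$ with $\mathbb R^2$. The sequences

$$e^i_j=(\omega^j\hat e_i,\ f_i),\qquad v^i_j=(\omega^j\hat v_i,\ f_i)$$

satisfy (11), and the left-hand side of (12) equals $g_i+(CX)_{ii}<0$.

Finally, let $\nu<N_s-4$, i.e. $\gamma>1$. The matrix $C=\mathbf 1\mathbf 1^T$ satisfies the range assumption. For $d_i=(1-\nu w_i)/m_i$, (6) and (7) give $CWd=0$ and $d^TCd=\gamma^2>\gamma=\sum_im_id_i^2$. ∎

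### B. Box Constraints

A cycle can trap the scheme even when the optimal input is constant in time.

**Theorem 2** *Suppose that there is a cycle for $(w,C)$. Then there are $H\succ0$ and a periodic sequence $b_k$ with the following properties for $U^i=[0,1]^K$. The minimizer of (1) is $u=0$ for every $k$. The scheme (4) with $p=1$ has, besides $u=0$, a second locally exponentially stable periodic response.*

*Proof:* Let $\iota_0,\dots,\iota_{K-1}$ be the unit vectors of $\mathbb R^K$, indexed modulo $K$, and let $B_i=[v^i_0,\dots,v^i_{K-1}]$. For $\delta,\Gamma>0$, set

$$H^{ii}=B_i^TB_i+\delta I,\qquad H^{il}=C_{il}B_i^TB_l\ \ (l\ne i),\qquad b^i_k=\delta\iota_k+\Gamma(\mathbf 1-\iota_k).$$

Then $H\succeq\delta I$ because $C\succeq0$. Since $b_k>0$, the minimizer is $0$, and $\rho=0$ near $0$.

Let $u^i(k)$ be the periodic solution of $u^i(k+1)=(1-w_i)u^i(k)+w_i\iota_k$. It is a convex combination of unit vectors, hence feasible and nonzero. The periodic solution of (11) is unique, so $B_iu^i(k)=e^i_k$. With the other blocks fixed at $u^l(k)$, the gradient of the local cost of subsystem $i$ at the vertex $\iota_k$ is

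$$B_i^T\Big(v^i_k+\sum_{l\ne i}C_{il}e^l_k\Big)+2\delta\iota_k+\Gamma(\mathbf 1-\iota_k). \tag{14}$$

By (12), the entry belonging to $\iota_k$ is negative for small $\delta$. The other entries are positive for large $\Gamma$. Hence $\rho^i=\iota_k$ at $u(k)$ and in a neighborhood of it. So $u(k)$ is a response. Near either response, each iteration multiplies the deviation by $I-W$. ∎

### C. Any Number of Iterations

For general polytopes, additional iterations do not remove the problem. To show this, we let two auxiliary inputs steer the local solution to a prescribed face in each iteration.

Let $\Omega=\{(s,h):h\ge\sqrt{1+s^2}\}$. Minimizing $(s-z)^2+1+s^2$ shows that the projection of $(z,0)$ onto $\Omega$ is

$$\pi(z)=\big(z/2,\ \sqrt{1+z^2/4}\big).$$

Let $O\subset\mathbb R^n\times\mathbb R^2$ be the cube with center $o=(0,1,2)$ and side length $\frac12$. It lies in $\mathbb R^n\times\operatorname{int}\Omega$.

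**Proposition 3** *For finitely many distinct numbers $z_j$, there is $\delta>0$ with the following property. Let $Z_j\subseteq[-1,1]^n$ be polytopes containing $0$, and let $P$ be the convex hull of $O$ and the sets $Z_j\times\{\pi(z_j)\}$. Then*

$$\Pi_P(y,\eta)=\big(\Pi_{Z_j}(y),\ \pi(z_j)\big)\qquad\text{if }|y|<\delta\text{ and }|\eta-(z_j,0)|<\delta .$$

*Proof:* Write $\bar y=\Pi_{Z_j}(y)$. It suffices to verify

$$\langle y-\bar y,\ \xi'-\bar y\rangle+\langle\eta-\pi(z_j),\ \eta'-\pi(z_j)\rangle\le0$$

for all $(\xi',\eta')$ in the sets that generate $P$. On $Z_j\times\{\pi(z_j)\}$, this is the optimality condition for $\bar y$. On the other sets, $\eta'$ ranges over a compact subset of $\Omega\setminus\{\pi(z_j)\}$. Since $\Omega$ is strictly convex and $(z_j,0)\notin\Omega$, the second term is below a negative constant for small $\delta$. The first term is at most $2\sqrt n\,|y|$. ∎

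**Theorem 3** *Suppose that there is a cycle for $(w,C)$. Then there are $H\succ0$, $r>1$ and $\mu>0$ such that the following holds for every $p\ge1$. The polytopes in each part depend on $p$ and contain $0$ in their interior.*

*(a) For suitable polytopes and $b$, the Lipschitz constant of $u\mapsto T^p(u)$ near $u=0$ is at least $\mu r^p$.*

*(b) For suitable polytopes, the Lipschitz constant of $b\mapsto T_b^{\,p}(0)$ is at least $\mu r^p$.*

*(c) For suitable polytopes and a periodic sequence $b_k$, the scheme (4) has two distinct locally exponentially stable periodic responses.*

By comparison, the exact minimizer of (1) has Lipschitz constant at most $\|H^{-1}\|$ in $b$, for all polytopes.

*Proof:* The inequalities (12) are strict and finite in number. Replacing $C$ by $(1-\varepsilon)C+\varepsilon I$, we may assume $C\succ0$. Let $w_{\min}=\min_iw_i$, and let $M_s$ have zero diagonal and off-diagonal entries $w_{\min}|C_{il}|$. Its row sums lie in $(0,1)$. For inputs $u^i=(\xi^i,s^i,h^i)\in\mathbb R^n\times\mathbb R^2$, define $H\succ0$ by

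$$u^THu=\xi^T(C\otimes I)\xi+s^T(I-M_s)s+|h|^2 .$$

All polytopes will be taken from Proposition 3. Translating $o$ to the origin at the end only adds a constant vector to $b$. Below, $W$ denotes the weight matrix of the appropriate size.

Put $M_\xi=I-C\otimes I$ and $b^i=(\beta^i,-\chi,0)$. By (3), subsystem $i$ projects the point

$$\big((M_\xi\xi-\beta)^i,\ z^i,\ 0\big),\qquad z=M_ss+\chi\mathbf 1 .$$

As long as the last two components of the projection equal $\pi(z^i)$,

$$s_{j+1}=Gs_j+\chi w/2,\qquad G=I-W+WM_s/2. \tag{15}$$

The matrix $G$ is entrywise nonnegative with positive diagonal. It satisfies $G\mathbf 1<\mathbf 1$, and also $Gw<w$ because $M_sw\le w_{\min}\mathbf 1$.

*(a)* Choose $r>1$ so close to $1$ that (12) still holds when $v^i_j$ is replaced by $\tilde v^i_j=v^i_j+(r-1)e^i_{j+1}/w_i$. By (11),

$$re_{j+1}=(I-W)e_j+W\tilde v_j .$$

With $y^i_j=(M_\xi e_j)^i$, inequality (12) reads $|\tilde v^i_j|^2<\langle\tilde v^i_j,y^i_j\rangle$. Hence $\tilde v^i_j=\kappa^i_jP^i_jy^i_j$, where $P^i_j$ is the orthogonal projector onto the line spanned by $\tilde v^i_j$ and $0<\kappa^i_j<1$. Put

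$$J_j=\operatorname{blkdiag}(\kappa^i_jP^i_j),\qquad\Phi_j=I-W+WJ_jM_\xi .$$

Then $\Phi_{p-1}\cdots\Phi_0e_0=r^pe_p$, so

$$\|\Phi_{p-1}\cdots\Phi_0\|\ge\mu_0r^p,\qquad\mu_0=\frac{\min_j|e_j|}{\max_j|e_j|}>0. \tag{16}$$

Regard the $\kappa^i_j$ with $0\le j<p$ as independent variables. The norm in (16) is convex in each of them. They can therefore be replaced, one at a time, by $0$ or $1$ without violating (16).

Now take $\chi=0$ and $s_0=\mathbf 1$. By (15), $s_j-s_{j+1}=G^j(\mathbf 1-G\mathbf 1)>0$. So for each $i$ the numbers $z^i_j$, $0\le j<p$, are distinct. Let $U^i$ be the polytope of Proposition 3 for these numbers, with $Z^i_j=\{0\}$ if $\kappa^i_j=0$ and $Z^i_j=[-1,1]\,\tilde v^i_j/|\tilde v^i_j|$ otherwise. Start from $u_0^i=(\xi_0^i,1,2)$. For sufficiently small $\xi_0$ and $\beta$, induction on $j$ shows that (15) holds and that

$$\xi_{j+1}=\Phi_j\xi_j-WJ_j\beta,\qquad 0\le j<p. \tag{17}$$

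With $\beta=0$, (16) proves (a).

*(b)* Use the same construction with $\xi_0=0$. For the last $p-1$ iterations, choose projectors for which the product $\Psi$ of the $\Phi_j$ has norm at least $\mu_0r^{p-1}$. For the first iteration, use either $Z^i_0=\{0\}$ for all $i$ or $Z^i_0=[-1,1]^n$ for all $i$. Then (17) holds with $J_0=0$ or $J_0=I$, respectively. The two resulting linear maps $\beta\mapsto\xi_p$ differ by $\Psi W$. One of them thus has norm at least $\frac12w_{\min}\mu_0r^{p-1}$. We take $\mu=w_{\min}\mu_0/(2r)$.

*(c)* Let $\beta=0$. Set $\chi=1$ in the time steps $k$ divisible by $K$, and $\chi=0$ in the others. Counted in iterations, the period is $Kp$. The periodic solution of (15) lies in the invariant cube $[0,1]^{N_s}$. Hence $z^i_j\ge1$ for $0\le j<p$, and $z^i_j<1$ for $p\le j<Kp$.

The increments $\Delta_j=s_{j+1}-s_j$ satisfy $\Delta_j=G\Delta_{j-1}$ except where $\chi$ switches. This gives $\Delta_p=G^p\Delta_0-w/2$ and $\Delta_0=G^{(K-1)p}\Delta_p+w/2$. Since $Gw<w$,

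$$\Delta_0=\tfrac12(I-G^{Kp})^{-1}(I-G^{(K-1)p})w>0,\qquad\Delta_p=-\tfrac12(I-G^{Kp})^{-1}(I-G^p)w<0 .$$

So $z^i_j$ is strictly monotone in each of the two phases, and its $Kp$ values are distinct.

Apply Proposition 3 with $Z^i_j=[-\varepsilon,\varepsilon]\,v^i_j$ and small $\varepsilon>0$. By (12), all points near $\pm\varepsilon y^i_j$ project onto the endpoint $\pm\varepsilon v^i_j$ of $Z_j^i$. For either sign, the periodic solution of

$$u^i_{j+1}=(1-w_i)u^i_j+w_i\big(\pm\varepsilon v^i_j,\ \pi(z^i_j)\big)$$

is feasible, has $\xi_j=\pm\varepsilon e_j$, and is therefore a run of the scheme. The two runs differ in every iteration. Near each of them $\rho$ is constant, so deviations are multiplied by $I-W$. ∎

Theorem 1, Corollary 1, Proposition 2 and Theorem 2 together give the characterization.

**Corollary 2** *The weights $w$ are contractive for every Hessian if and only if $\nu(w)\ge N_s-4$. All weights have this property if and only if $N_s\le5$.*

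The second claim follows because $\nu>1$ always, and $\nu\to1$ as $w_1\to1$.

## V. OPTIMIZED WEIGHTS

### A. Time-Invariant Weights

The weights proposed in [3, Theorem 2] are

$$w_i=\sqrt{c_i}\Big/\sum_l\sqrt{c_l}. \tag{18}$$

They depend on $H$, so Corollary 2 does not decide whether they are contractive for the Hessian from which they were computed.

**Theorem 4** *(a) The weights (18) are contractive for $H$ if $N_s\le6$, or if the coupling graph is four-colorable. The latter includes all planar coupling graphs.*

*(b) For every $N_s\ge7$, there are Hessians whose own weights (18) exhibit the behavior in Theorems 2 and 3. For $N_s=7$, their coupling graphs can be chosen five-colorable.*

*Proof:* *(a)* By Corollary 2 we may assume $N_s\ge6$. We first show $w_i<\frac12$; for scalar blocks, a sharper inequality is due to Fiedler [14].

In the norm $\|\cdot\|_H$, the projections $E_i$ and $I-E_i$ have the same operator norm $\sqrt{c_i}$. Indeed, both norms equal $1/\sin\phi$, where $\phi$ is the smallest angle between their ranges. For a suitable $u$ with $\|u\|_H=1$,

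$$\sqrt{c_i}=\Big\|\sum_{l\ne i}E_lu\Big\|_H\le\sum_{l\ne i}\|E_lu\|_H\le\sum_{l\ne i}\sqrt{c_l}.$$

Equality throughout would make the vectors $E_lu$, $l\ne i$, nonzero and parallel, which is impossible. Thus $w_i<\frac12$ and $\nu>2$. Theorem 1 now covers $N_s=6$.

If the graph is four-colorable, split $u$ into its four color classes $u_{(1)},\dots,u_{(4)}$. Subsystems of one color are uncoupled, so $\|u\|_H^2\le4\sum_a\|u_{(a)}\|_H^2=4|u|^2$. Hence $H\preceq4I$ and

$$\Lambda_1\succeq4I-2W-8W^2-4(I-W)^2=6W(I-2W)\succ0 .$$

Proposition 1 applies.

*(b)* Let $C$ be the Gram matrix of the unit vectors

$$a_1=\tfrac15(3,4),\quad a_2=\tfrac15(3,-4),\quad a_3=\tfrac15(4,-3),\quad a_4=\tfrac15(4,3),\quad a_5=\dots=a_{N_s}=(1,0).$$

Its range consists of the vectors $(\langle a_i,x\rangle)_i$ with $x\in\mathbb R^2$. If a diagonal matrix $L$ preserves this range, then the $a_i$ are eigenvectors of one $2\times2$ matrix, with eigenvalues $L_{ii}$. Three of them are pairwise nonparallel, so $L$ is a multiple of $I$.

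Take $w_1=w_2=\alpha$ and $w_3=\dots=w_{N_s}=\varepsilon$, with $2\alpha+(N_s-2)\varepsilon=1$. Let

$$d_1=d_2=-\frac{5\varepsilon}{6\alpha}\Big(N_s-\frac{12}5\Big),\qquad d_3=\dots=d_{N_s}=1 .$$

Then $\sum_iw_id_ia_i=0$, i.e. $CWd=0$. As $\varepsilon\to0$, we have $d^TCd\to(N_s-\frac{12}5)^2$ and $\sum_im_id_i^2\to4(N_s-2)$. The first limit is the larger one for $N_s\ge7$. So (13) holds for small $\varepsilon$, and a cycle exists. Theorems 2 and 3 each provide a Hessian, with coupling constants $c_i'$, whose blocks $H^{il}$ vanish wherever $C_{il}=0$.

It remains to make (18) return $w$. Give each subsystem one further input, constrained to $[-1,1]$, with zero linear cost and no coupling to the old inputs. Let the Hessian $H''$ of the new inputs consist of two blocks, for the groups $\{1,2\}$ and $\{3,\dots,N_s\}$. Each block has unit diagonal and a constant off-diagonal entry. As this entry ranges over $[0,1)$, the common coupling constant of the group takes every value in $[1,\infty)$. We can thus arrange $c_i''=\Gamma w_i^2\ge c_i'$ with a large $\Gamma$.

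The combined Hessian has $c_i=\max(c_i',c_i'')=\Gamma w_i^2$, so (18) gives $w$. The new inputs evolve independently of the old ones. Near zero they follow the stable matrix $I-WH''$, so the conclusions of Theorems 2 and 3 persist. Finally, $C_{13}=C_{24}=0$. For $N_s=7$, the classes $\{1,3\},\{2,4\},\{5\},\{6\},\{7\}$ therefore form a proper coloring. ∎

### B. Online Optimization of Weights

The alternative considered in [3] chooses, in each iteration, the nonnegative weights that minimize the cost. Here contraction already fails for two uncoupled subsystems.

**Proposition 4** *For $V(u)=\sum_{i=1}^2\big(u^i+\frac12(u^i)^2\big)$ on $[0,1]^2$, the iteration with weights optimized online is not Lipschitz continuous in any neighborhood of the optimum.*

*Proof:* We have $\rho=0$, so the next iterate is $((1-w_1)u^1,\ w_1u^2)$. For small $t>0$, symmetry maps $(t,t)$ to $(t/2,t/2)$. At $(t+t^2,t)$, the cost of the next iterate is strictly convex in $w_1$ and has zero derivative at $w_1=1$. This point is therefore mapped to $(0,t)$. The distance $t^2$ becomes $t/\sqrt2$. ∎

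### C. Discussion

For many subsystems, the condition of Corollary 2 is restrictive. By (7), it implies $\sum_i(1-\nu w_i)^2<4$. The root mean square of the relative deviations of the weights from $1/\nu$ must thus be below $2/\sqrt{N_s}$. For instance, fifty weights of $0.0125$ and fifty of $0.0075$ give $\nu\approx94.1<96$.

The condition also limits the gain from tuning. Without active constraints, the error decays with factor $1-\lambda(w)$, where $\lambda(w)=\lambda_{\min}(H^{1/2}WH^{1/2})$. For $N_s\ge5$, the preceding inequality gives $w_i<3/\nu\le3/(N_s-4)$. Weights that are contractive for all Hessians therefore improve $\lambda$ over equal weights by a factor of at most $3N_s/(N_s-4)$.

The conflict disappears if the weights are moved inside the projection:

$$u^i\ \mapsto\ \Pi_{U^i}\big(u^i-w_i(Hu+b)^i\big).$$

This is the known scaled projected gradient or regularized Jacobi step [6], [15]. It agrees with (2) when no constraint is active in either step. Since $H\preceq W^{-1}$ by the Cauchy–Schwarz inequality, it contracts in $\|\cdot\|_{W^{-1}}$ with factor $1-\lambda(w)$ for all weights.

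The negative results are worst-case statements. They do not contradict the convergence of the cost for a fixed state [3] or the nominal stability results of [1], [2]. Theorems 2 and 3(c) use the unshifted warm start (4), while Theorem 3(a) and (b) concern a single time step.

## VI. NUMERICAL EXAMPLE

The following instance of Theorem 2 has the smallest possible number of subsystems and can be checked by hand. Let $N_s=6$, $w_1=0.95$ and $w_2=\dots=w_6=0.01$, so that $\nu\approx1.08<2$. Each subsystem has two inputs in $[0,1]$, and

$$V(u)=\tfrac12\Big|\sum_iB_iu^i\Big|^2+\tfrac1{20}|u|^2+b_k^Tu,$$

$$B_1=\begin{bmatrix}10&-10\\-99&-99\end{bmatrix},\qquad B_2=\dots=B_6=\begin{bmatrix}5&-5\\20&20\end{bmatrix}.$$

Let $b^i_k=(0.1,\,200)$ for even $k$ and $b^i_k=(200,\,0.1)$ for odd $k$. The optimizer is always zero.

Start the scheme at $u^i(0)=(1-w_i,\,1)/(2-w_i)$. Table I lists the gradients (14) at the vertex $(1,0)$. Their signs show that every subsystem proposes this vertex, which gives $u^i(1)=(1,\,1-w_i)/(2-w_i)$. By symmetry, every subsystem next proposes $(0,1)$, and $u(2)=u(0)$. The signs are strict, so the cycle is locally exponentially stable. With equal weights, Theorem 1 shows that the same scheme converges to zero from every initial guess.

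TABLE I: The cycle at even time steps (gradients rounded).

| Subsystem | $B_iu^i(0)$ | Local gradient at $(1,0)$ |
|---|---|---|
| $1$ | $(-190/21,\ -99)$ | $(-0.056,\ 2.256)$ |
| $2,\dots,6$ | $(-5/199,\ 20)$ | $(-0.541,\ 240.741)$ |

## VII. CONCLUSIONS AND FUTURE WORK

The Jacobi iteration of cooperative DMPC is a contraction for all Hessians and all local polytopic constraints exactly when its weights satisfy $\nu(w)\ge N_s-4$. Other weights still decrease the cost, but on suitable problems they make the computed input exponentially sensitive to the state or leave it permanently dependent on the initial guess. The weights of [3] are safe for up to six subsystems and on four-colorable graphs, and both bounds are sharp. An exact criterion for one prescribed Hessian, and the existence of spurious cycles under a shifted warm start, remain open.

## APPENDIX

### A. Realization as a DMPC Problem

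Let $H\succ0$ and polytopes $U^i$ with nonempty interior be given. After a translation, they contain $0$ in their interior. Consider the decoupled controllable subsystems

$$x^i_{1,k+1}=u^i_k,\qquad x^i_{2,k+1}=x^i_{1,k},\qquad u^i_k\in U^i,$$

with horizon two and with state and terminal sets given by boxes large enough to be inactive. Choose $\delta>0$ with $\bar H=H-2\delta I\succ0$. For $\varepsilon>0$, use the input, state and terminal weights

$$R=\delta I,\qquad\|x\|_Q^2=\|x_1+\varepsilon x_2\|_{\bar H}^2,\qquad\|x\|_P^2=\kappa|x_1|^2+\delta|x_2|^2,$$

where $\kappa=\delta+2\|\bar H\|$. Up to a constant, the MPC cost is

$$u_{k|k}^THu_{k|k}+2\varepsilon\,x_{1,k}^T\bar Hu_{k|k}+(\delta+\kappa)|u_{k+1|k}|^2 .$$

The applied input $u_{k|k}$ thus solves (1) with $b=\varepsilon\bar Hx_{1,k}$, and every $b$ arises from some state. The second input is uncoupled and changes neither the $c_i$ nor the coupling graph. This is Case 2 of [3]. If $2\varepsilon^2\bar H\preceq\delta I$, the terminal cost also satisfies the usual decrease condition with zero terminal input.

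The responses in Theorems 2 and 3(c) also occur in closed loop under a periodic disturbance. Let $x_{1,k+1}=u_k+(\varepsilon\bar H)^{-1}b_{k+1}$. The linear term at time $k+1$ is then $b_{k+1}+\varepsilon\bar Hu_k$. Along both responses, the local solutions are locally constant in $(u,b)$. For small $\varepsilon$ they are therefore unchanged, and both responses persist and remain locally exponentially stable.
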